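# Equilibria versus Unspent Budget in Project Submission Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a project submission game, each proposer chooses which of their projects to enter into a participatory budgeting election. Under the standard voting rules, these games may have no pure Nash equilibrium. We ask what a rule must give up to guarantee one. We consider deterministic rules that do not see who owns the projects and are *orderly*: they follow the tie-breaking order among identical projects, or they respect inclusion of supporter sets among equally expensive ones. For two coprime costs $L<H$, an exhaustive orderly rule can guarantee equilibria for all budgets if and only if $H\equiv 1 \pmod L$. In particular, none does for costs 3 and 5. If an orderly rule is independent of losing projects, then guaranteeing equilibria forces it, for some pairs of costs, to leave $\Omega(\sqrt k)$ projects' worth of money unspent. Here $k$ is the budget divided by the higher cost. We give a matching upper bound for every pair of costs.

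## 1 Introduction

In *participatory budgeting* (PB), residents vote on projects, and a voting rule decides which of them the city pays for. Faliszewski, Janeczko, Kaczmarczyk, Lisowski, and Pierczyński [4] observed that a proposer may receive more money by keeping some projects off the ballot, and they modeled this choice as a *project submission game*. They showed that BasicAV, which funds projects greedily by their numbers of votes, always admits a pure Nash equilibrium when all costs are equal. With unequal costs, BasicAV, Phragmén, and the Method of Equal Shares (MES) can all fail to admit one.

To see what goes wrong, suppose that a town has €120 000 and uses BasicAV. A reading society owns projects $R_1,R_2,R_3$ and a sports club owns $S_1,S_2,S_3$, as in Table 1.

**Table 1: Projects of the reading society and the sports club.**

| | $R_1$ | $S_1$ | $R_2$ | $R_3$ | $S_2$ | $S_3$ |
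|---|---|---|---|---|---|---|
| Cost (€1000) | 50 | 50 | 30 | 30 | 30 | 30 |
| Votes | 900 | 800 | 700 | 600 | 500 | 400 |

If everything is submitted, then $R_1$ and $S_1$ win. The society gains by withholding $R_1$, which makes room for $R_2$ and $R_3$. The club then gains by withholding $S_1$, which makes room for $S_2$ and $S_3$. Now the society brings back $R_1$ and leaves the club with nothing. The club brings back $S_1$, and we are where we started.

The town could break this cycle by never funding more than three projects, since the club's withdrawal would no longer pay. But it would then sometimes reject a project that it can afford. We ask whether such a sacrifice is necessary and how large it has to be. Our lower bounds rest on three assumptions:

1. As in [4], the rule is deterministic and sees the costs and votes of the submitted projects, but not their owners.
2. As in [4], every proposer submits at least one project.
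3. The rule is *orderly* (Definition 2.1). It suffices, for example, that identical projects are funded in the tie-breaking order.

We study two requirements on spending.

**Small waste.** Suppose that the budget pays for $k$ projects of the highest cost. For infinitely many $k$ we give two costs for which every orderly rule that guarantees equilibria and is independent of losing projects must sometimes leave $\sqrt k/100$ such projects' worth of money unspent (Theorem 4.1). For every pair of costs, a rule with these properties leaves less than $2\sqrt k+2$ projects' worth (Theorem 4.5).

**Exhaustiveness.** An exhaustive rule never rejects a project that it could still pay for. Here we do not assume independence of losing projects. For coprime costs $L<H$, an exhaustive orderly rule that guarantees equilibria for all budgets exists exactly when $H\equiv1\pmod L$ (Theorem 5.1).

Thus no exhaustive orderly rule extends the equal-cost guarantee of [4] to general costs, or even to costs within a factor of $1+\varepsilon$ of each other. We also answer the question from [4] about MES with binary utilities.

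Proofs not given in the main text are in Appendix A. Section 6 covers related work.

## 2 Preliminaries

An *election* $E=(C,V,B)$ consists of projects $C$, voters $V$, and a budget $B$. Each project $c$ has a positive integer $\mathrm{cost}(c)$ and a set $S(c)\subseteq V$ of supporters. A *rule* $f$ selects a set of projects of total cost at most $B$, and it may use a fixed tie-breaking order $\succ$. For $U\subseteq C$, we write $f(U)$ for the outcome when only the projects in $U$ are on the ballot.

**Definition 2.1.** A rule is *orderly* if it satisfies at least one of the following conditions.

- **(O1)** In every election, if $c\succ c'$ have the same cost and the same supporters, and $c'$ is funded, then so is $c$.
- **(O2)** In every election, if $c$ and $c'$ have the same cost, $S(c)\supsetneq S(c')$, and $c'$ is funded, then so is $c$.

Neither condition restricts how projects of different costs are compared.

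A rule is *exhaustive* if no rejected project fits into the unspent budget. It is *independent of losers* (IoL) if $f(U)\subseteq T\subseteq U$ implies $f(T)=f(U)$. For a given budget and set of allowed costs, its *waste* is the largest amount that it leaves unspent in an election whose projects cost at least $B$ in total.

BasicAV, Phragmén, and MES, as defined in [4], satisfy (O1) and IoL. Condition (O1) also holds for the usual completions of MES and for welfare maximization with lexicographic tie-breaking.

Intervals below consist of integers, and vectors are compared coordinatewise.

## 3 Project Submission Games

In a *project submission game* (PSG), the projects of an election are partitioned among proposers. Each proposer submits a nonempty subset of their projects, the rule is applied to all submitted projects, and a proposer's utility is the total cost of their funded projects. A *Nash equilibrium* (NE) is a choice of submissions from which no proposer can profitably deviate alone.

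**Definition 3.1.** A rule is *stable* for a budget and a set of costs if every PSG with this budget and these costs has an NE.

Our lower bounds use two costs, $L<H$. We call a project of cost $X$ an *$X$-project*. For a vector $n=(n_H,n_L)$ of nonnegative integers, let $\mathrm{cost}(n)=Hn_H+Ln_L$.

A *counting rule* is a function $g$ on such vectors with $0\le g(n)\le n$ and $\mathrm{cost}(g(n))\le B$. In a game for $g$, the projects of each cost are ranked. If $n$ counts the submitted projects, then the $g_X(n)$ best-ranked submitted $X$-projects are funded. We say that $g$:

- is *stable* if all such games have an NE;
- is *exhaustive* if $g_X(n)<n_X$ implies $B-\mathrm{cost}(g(n))<X$;
- has *waste at most $w$* if $\mathrm{cost}(n)\ge B$ implies $\mathrm{cost}(g(n))\ge B-w$;
- satisfies *IoL below $n^0$* if $g(n)\le m\le n\le n^0$ implies $g(m)=g(n)$.

**Example 3.1.** In the introduction, up to scaling, $H=5$, $L=3$, and $B=12$. BasicAV acts as a counting rule with $g(2,4)=(2,0)$, $g(1,4)=(1,2)$, and $g(0,4)=(0,4)$. Spending rises from 10 to 11 to 12 as large projects are withdrawn, and these two rises drive the cycle.

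An orderly rule may depend on more than these counts, but Ramsey's theorem removes that dependence.

**Lemma 3.2.** *Suppose that an orderly rule $f$ is stable for budget $B$ and costs $\{L,H\}$. Then there is a stable counting rule $g$ whose waste is at most that of $f$. If $f$ is exhaustive, then so is $g$. If $f$ satisfies IoL, then $g$ satisfies IoL below every vector.*

## 4 Unspent Budget

We start with the lower bound on waste.

**Theorem 4.1.** *Let $K$ be a positive integer, $L=8K$, $H=12K+1$, and $B=kH$, where $k=900K^2$. Every orderly rule that satisfies IoL and is stable for budget $B$ and costs $\{L,H\}$ has waste greater than $4K^2\ge H\sqrt k/100$.*

The idea is to withdraw projects of one cost, one at a time. To keep its waste small, the rule must regularly hand the freed money to projects of the other cost. Stability forbids spending more after one such transfer than after the previous one. Since $H/L$ is just above $3/2$, spending the same amount is also impossible, and so the losses add up.

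Our lemmas will also be needed in Section 5, so we prove them for a stable counting rule $g$ in either of two settings.

- **(W)** $L=8K$, $H=12K+1$, and $g$ has waste at most $w=4K^2$.
- **(E)** $L$ and $H$ are coprime, $H\not\equiv1\pmod L$, and $g$ is exhaustive. We put $K=H$ and $w=H-1$. Note that $L\ge3$.

In both settings the waste is at most $w$, we have $w\ge2$, and

$$K\cdot(X\bmod Y)>w\qquad\text{whenever }\{X,Y\}=\{H,L\}.\tag{1}$$

Let $\Lambda=K+w+1$ and $D=w+H\Lambda$.

Fix $\{X,Y\}=\{H,L\}$, and write $(t,y)$ for the vector with $t$ $X$-projects and $y$ $Y$-projects. Integers $1\le\alpha\le\beta$ and $N$ form a *line* if the following hold for all $t\in[\alpha,\beta]$, where $(p(t),q(t))=g(t,N)$:

- **(L1)** $X\alpha+YN>B$.
- **(L2)** $g(t,y)=g(t,N)$ whenever $0\le Y(N-y)\le H\Lambda$.
- **(L3)** $p(t)\ge\alpha$, and $g(\cdot,N)$ is constant on $[p(t),t]$.

By (L3), $p$ is nondecreasing and $p(p(t))=p(t)$. Define

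$$\Phi(t)=Xt+Yq(t).$$

If $p(t)=t$, then $\Phi(t)$ is the amount spent, so it lies in $[B-w,B]$.

Let $j=\lfloor X/Y\rfloor+1$ be the least number of $Y$-projects worth more than one $X$-project. We call $d\in(\alpha,\beta]$ a *drop* if $q(t)\ge q(d)+j$ for all $t\in[\alpha,d-1]$. We say that this drop *lands* at $p(d-1)$. By (L3), every drop satisfies $p(d)=d$.

**Lemma 4.2.** *If a drop lands at $\tau$, then $\Phi(x)\le\Phi(\tau)$ whenever $\max(\alpha,\tau-K)\le x\le\tau$.*

*Proof.* Let $d$ be the drop. Suppose that the claim fails, and let $x<\tau$ be the largest counterexample. Put $r=\lfloor(\tau-x)X/Y\rfloor+1$. From $\Phi(x)>\Phi(\tau)$ we get $q(\tau)+r\le q(x)$. We build a game without an NE.

*Construction:* There are $d$ $X$-projects and $N$ $Y$-projects.

- Proposer $P_1$ owns the best-ranked $X$-project $a$ and the $Y$-projects ranked $q(d)+1,\dots,q(d)+j$.
- Proposer $P_2$ owns the $X$-projects ranked $x+2,\dots,d$ and the $Y$-projects ranked $q(\tau)+1,\dots,q(\tau)+r$.
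- Every other project has its own proposer, who must submit it.

These sets are disjoint, because $q(\tau)=q(d-1)\ge q(d)+j$.

*Correctness:* The $Y$-projects of $P_1$ and $P_2$ cost at most $(K+3)H\le H\Lambda$ in total. By (L2), the numbers of funded projects are therefore $(p(t),q(t))$, where $t\in[x,d]$ is the number of submitted $X$-projects. Since $p(t)\ge1$, project $a$ is funded whenever it is submitted. The submitted $Y$-projects of $P_1$ are all funded if $t<d$, and none is funded if $t=d$. Suppose that there is an NE, and consider two cases.

(1) $P_2$ submits all their $X$-projects. As $jY>X$, the only best response of $P_1$ is to submit everything except $a$. Then $t=d-1$ and the outcome is $(\tau,q(\tau))$, so $P_2$ receives $(\tau-x)X$. By submitting exactly their $Y$-projects, $P_2$ would make $t=x$ and receive $rY>(\tau-x)X$.

(2) $P_2$ withholds some $X$-project. The only best response of $P_1$ is to submit everything, since all of it is then funded. So $x<t<d$, and the outcome equals that at $t'=\min(t,\tau)$. At most $t'-x-1$ of $P_2$'s $X$-projects are funded. Their funded $Y$-projects cost at most

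$$Y\max(0,q(t')-q(\tau))\le(\tau-t')X,$$

because $\Phi(t')\le\Phi(\tau)$ by the choice of $x$. Hence $P_2$ receives at most $(\tau-x-1)X$. By submitting all their $X$-projects, they would receive at least $(d-x-1)X$, which is more.

Both cases give a contradiction. ∎

**Lemma 4.3.** *On a line, the values of $p$ can be covered by two intervals of $\Lambda$ integers each.*

*Proof.* We first show that drops are frequent:

$$\text{if }p(\tau)=\tau\ge\alpha+K,\text{ then there is a drop in }(\tau-K,\tau].\tag{2}$$

Let $\mu(t)$ be the minimum of $q$ on $[\alpha,t]$. Feasibility gives $Y\mu(\tau)\le B-X\tau$, and the waste bound gives $Y\mu(\tau-K)\ge B-w-X(\tau-K)$. By (1),

$$Y\big(\mu(\tau-K)-\mu(\tau)\big)\ge KX-w>K(j-1)Y.$$

So $\mu(d-1)\ge\mu(d)+j$ for some $d\in(\tau-K,\tau]$. Then $\mu(d)=q(d)$, and $d$ is a drop.

Next, we claim that every drop lands in $[\alpha,\alpha+K+w]$. Consider a drop that lands at some $\tau\ge\alpha+K$.

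*Setting (W).* By (2), there is a drop $d\in(\tau-K,\tau]$. Let it land at $\tau'<\tau$. Lemma 4.2 gives

$$\Phi(\tau')+X(d-1-\tau')=\Phi(d-1)\le\Phi(\tau).$$

Both $\Phi(\tau)$ and $\Phi(\tau')$ lie in $[B-w,B]$, so $d-1-\tau'\le w/X\le K$. Thus $\Delta=\tau-\tau'$ is at most $2K$. With $\eta=q(\tau')-q(\tau)$, we have

$$0\le\Phi(\tau)-\Phi(\tau')=X\Delta-Y\eta.$$

This difference is at least $\Delta$:

- If $X=H$, it equals $4K(3\Delta-2\eta)+\Delta$. It is nonnegative and $\Delta<4K$, so $3\Delta-2\eta\ge0$.
- If $X=L$ and $\eta\le0$, it is at least $L\Delta$.
- If $X=L$ and $\eta>0$, it equals $4K(2\Delta-3\eta)-\eta$. Then $2\Delta-3\eta\ge1$ and $\eta<\Delta$, so it is at least $4K-\Delta\ge\Delta$.

We repeat this step from $\tau'$ until we land at some $\tau''<\alpha+K$. Summing gives $\tau-\tau''\le\Phi(\tau)-\Phi(\tau'')\le w$, which proves the claim.

*Setting (E).* By (L1) and (L3), some $Y$-project is rejected at each $t$. Hence $q(t)=\lfloor(B-Xp(t))/Y\rfloor$, and $q$ is nonincreasing.

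For $x\in[\tau-K,\tau]$, Lemma 4.2 gives $\Phi(x)\le\Phi(\tau)\le B$. If $p(x)<x$, exhaustiveness would give $\Phi(x)>B$. So $p(x)=x$, and

$$B-\Phi(x)=(B-Xx)\bmod Y.$$

The costs are coprime and $K\ge Y$, so every residue occurs for some $x\in[\tau-K,\tau-1]$. Residue 0 shows that $\Phi(\tau)=B$. This holds for every drop that lands at or above $\alpha+K$.

Now take such an $x$ with residue 1. The residue at $x+1$ is $(1-X)\bmod Y$, which is at least 2 because $X\not\equiv0,1\pmod Y$. Thus $\Phi(x)>\Phi(x+1)$, that is, $q(x)\ge q(x+1)+j$. So $x+1$ is a drop that lands at $x$, and $\Phi(x)=B-1$. It follows that $x<\alpha+K$, and $\tau\le x+K\le\alpha+2K-1=\alpha+K+w$. This proves the claim.

Finally, if $p(\beta)<\alpha+K$, the lemma is immediate. Otherwise, (2) gives a drop $d\in(p(\beta)-K,p(\beta)]$. Then $p(t)\in[d,p(\beta)]$ for $t\ge d$, and $p(t)\in[\alpha,\alpha+K+w]$ for $t<d$. ∎

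**Lemma 4.4.** *If $\mathrm{cost}(n^0)\ge B+64D$ and $Xn^0_X\le B-2D$ for both $X\in\{H,L\}$, then $g$ does not satisfy IoL below $n^0$.*

*Proof.* Suppose that it does. We find a line that violates Lemma 4.3.

*Construction:* We define $n^0\ge n^1\ge\dots\ge n^4$. Given $n^i$, let $s^i=g(n^i)$ and $e_i=\mathrm{cost}(n^i)-B$. The rejected projects cost at least $e_i$, so for some $Y_i\in\{H,L\}$ the rejected $Y_i$-projects cost at least $e_i/2$. Let $X_i$ be the other cost. We obtain $n^{i+1}$ by lowering the $X_i$-coordinate of $n^i$ to $s^i_{X_i}-\Lambda$.

As long as $e_i\ge0$, we have $\mathrm{cost}(s^i)\ge B-w$. Hence the funded $X_i$-projects cost at least $2D-w$, so $s^i_{X_i}>\Lambda$ and the step is well defined. We also get $e_{i+1}\ge e_i/2-D$. Since $e_0\ge64D$, all of $e_0,\dots,e_4$ exceed $2D$.

Three indices $a<b<c$ in $[0,4]$ have $X_a=X_b=X_c$. Call this cost $X$, and put $\alpha=s^c_X$, $\beta=s^a_X$, and $N=n^c_Y$.

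*Correctness:* For $i\in\{a,b\}$ we have $n^c_X\le s^i_X$. As $\mathrm{cost}(n^c)>B$, this forces $N>s^i_Y$. So $s^i\le(s^i_X,N)\le n^i$ for all $i\in\{a,b,c\}$, and IoL gives $p(s^i_X)=s^i_X$. These three values of $p$ differ pairwise by at least $\Lambda$.

It remains to check that we have a line. Let $t\in[\alpha,\beta]$. By IoL, $g(\cdot,N)$ is constant on $[p(t),t]$. Since $p(\alpha)=\alpha$, this rules out $p(t)<\alpha$, and (L3) holds. Next,

$$X\alpha+YN\ge\mathrm{cost}(s^c)+e_c/2\ge B-w+D=B+H\Lambda,$$

which gives (L1). Together with $Yq(t)\le B-X\alpha$, this shows that $Y(N-q(t))\ge H\Lambda$. So (L2) follows from IoL. ∎

*Proof of Theorem 4.1.* If the waste were at most $4K^2$, Lemma 3.2 would give a stable counting rule in setting (W) that satisfies IoL below every vector. We have $\Lambda\le6K^2$ and $D\le7K^2H$. Let $n^0_X=\lfloor 3B/(4X)\rfloor$ for both costs $X$. Then $Xn^0_X\le B-2D$ and

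$$\mathrm{cost}(n^0)\ge B+450K^2H-2H\ge B+64D.$$

This contradicts Lemma 4.4. ∎

The square root cannot be improved. A rule can attain it by releasing money in batches, as long as each further batch lowers its spending limit a little.

**Theorem 4.5.** *Let $M\le B$ be the highest allowed cost, and let $k=B/M$.*

1. *If only two costs are allowed, there is a stable orderly rule that satisfies IoL and has waste less than $(2\sqrt k+2)M$.*
2. *If all allowed costs lie between $M/\rho$ and $M$, there is a stable orderly rule with waste at most $\big(2\sqrt{k(1+\log_2\rho)}+3\big)M$. This rule need not satisfy IoL.*

These rules use the votes only to rank equally expensive projects. Their purpose is to show how little waste stability requires.

## 5 Exhaustive Rules

A rule that violates IoL can react to the mere presence of a losing project, so the preceding argument does not apply to it. For exhaustive orderly rules, we show that this freedom does not help.

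**Theorem 5.1.** *Let $L<H$ be coprime positive integers.*

1. *If $H\not\equiv1\pmod L$, then for every sufficiently large $B$, no exhaustive orderly rule is stable for budget $B$ and costs $\{L,H\}$.*
2. *If $H\equiv1\pmod L$, then some exhaustive orderly rule is stable for every budget and costs $\{L,H\}$.*

We prove the first part by deriving enough of IoL from stability itself. Let $g$ be a stable counting rule in setting (E), with $B\ge H$. The next lemma uses a game in which one proposer can replace any losing project that the other one withholds.

**Lemma 5.2.** *Let $s=g(n)$. There is a vector $u$ with $0\le u\le n-s$ such that, for both costs $X$,*

$$s+u\le m\le n+u\ \text{ and }\ m_X>s_X+u_X\quad\Longrightarrow\quad g_X(m)\le s_X.\tag{3}$$

*Moreover, $g$ equals $s$ on the box $I_H\times I_L$, where*

$$I_X=\begin{cases}[s_X,n_X]&\text{if }u_X=0,\\ [s_X+u_X+1,\ n_X+u_X]&\text{if }u_X>0.\end{cases}$$

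In the second case, $I_X$ has $n_X-s_X$ elements and contains $n_X+1$.

*Proof.* Let $v=n-s$. If $v=0$, take $u=0$. Otherwise we form the following game.

*Construction:* For each cost $X$ there are $s_X+2v_X$ ranked projects. Proposer $P_1$ owns the top $s_X$ and the bottom $v_X$ of them. Proposer $P_2$ owns the $v_X$ in the middle.

*Correctness:* Whatever $P_2$ submits, $P_1$ can submit all the top projects and enough bottom ones to make the count exactly $n$. So in an NE, $P_1$ receives at least $\mathrm{cost}(s)$. By exhaustiveness at $n$, every project of $P_2$ costs more than $B-\mathrm{cost}(s)$. Hence $P_2$ receives nothing, both in the NE and after any deviation.

We claim that $P_1$ submits all the top projects in this NE. If $v_L=0$, then $P_2$ submits an $H$-project, which is rejected. So no bottom project is funded, and $P_1$ needs all the top ones to receive $\mathrm{cost}(s)$. If $v_L>0$, let $P_2$ deviate to submitting everything. Then only top projects are funded and an $L$-project is rejected. The amount spent exceeds $B-L\ge\mathrm{cost}(s)-L$, so no top project is missing.

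Let $u$ count the bottom projects that $P_1$ submits. For $m$ as in (3), $P_2$ can submit projects with count $m-s-u$. One of them is then in position $s_X+1$ among the submitted $X$-projects. It is rejected, which proves (3).

For $m\in I_H\times I_L$ and each $X$, either (3) applies or $m_X=s_X$. So $g(m)\le s\le m$. Since $s$ is feasible, exhaustiveness gives $g(m)=s$. ∎

Call an outcome $s$ *exceptional* if $g^{-1}(s)$ is infinite.

**Lemma 5.3.** *If $g(n)$ is not exceptional, then $g(m)=g(n)$ whenever $g(n)\le m\le n$. There are at most $4\Lambda+6$ exceptional outcomes.*

*Proof.* For the first claim, let $s=g(n)$, and apply Lemma 5.2 to a maximal element $n^*\ge n$ of $g^{-1}(s)$. The box contains $n^*+u$, so $u=0$. Thus the box contains every vector between $s$ and $n^*$.

We prove the second claim in three steps, again writing vectors as $(t,y)$.

*Step 1: For fixed $t$, the outcome $g(t,y)$ is eventually constant in $y$.* Suppose that $g_Y(t,y+1)>g_Y(t,y)$, and apply Lemma 5.2 to $n=(t,y)$. If $u_Y>0$, then $m=(t,y+1)$ violates (3). So $u_Y=0$, and (3) gives $g_Y(t,y')\le s_Y$ for $s_Y<y'\le y$. The same bound is trivial for $y'\le s_Y$.

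Hence each increase of $g_Y(t,\cdot)$ reaches a new maximum. This sequence is bounded, so it increases finitely often and is eventually constant. By exhaustiveness, $t$ and $g_Y(t,y)$ determine $g_X(t,y)$. We call the eventual outcome $G(t)$ a *limit*.

*Step 2: For each choice of $X$, there are at most $2\Lambda+2$ limits.* Split the nonnegative integers into maximal intervals on which $G$ is constant. Suppose that one of them ends at $t$, and let $s=G(t)$. Choose $y$ so large that $g(t',y')=G(t')$ for all $t'\le t+1$ and $y'\ge y$, and apply Lemma 5.2 to $(t,y)$. The interval $I_Y$ contains $y$ or $y+1$. As $G(t+1)\ne s$, we have $t+1\notin I_X$. So $I_X=[s_X,t]$, and $G$ equals $s$ on this interval. Clearly $G(t')\neq s$ for $t'<s_X$.

Thus every finite maximal interval starts at the $X$-coordinate of its own outcome, which is at most $B$. In particular, there are finitely many such intervals. Discard the interval that starts at 0 and the infinite one. The remaining intervals, if any, form a range $[\alpha,\beta]$, and with a sufficiently large $N$ this range satisfies (L1)–(L3). By Lemma 4.3, it contains at most $2\Lambda$ intervals.

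*Step 3: At most two exceptional outcomes are not limits.* Such an outcome $s$ occurs finitely often in every row and every column. Apply Lemma 5.2 to each $n\in g^{-1}(s)$. If $u_X=0$, then $g(s_X,n_Y+u_Y)=s$. This bounds $n_Y$, and so leaves finitely many possibilities for $n$. Therefore both coordinates of $u$ are positive for all $n\in g^{-1}(s)$ of sufficiently high cost.

Fix one such $n$. By induction, $g^{-1}(s)$ contains the diagonal ray of all points $n+(i,i)$ with $i\ge0$. Moreover, $n+(i+1,i+1)$ lies in a box inside $g^{-1}(s)$ whose sides have more than $i$ elements. Three such outcomes would give three disjoint parallel rays. The growing boxes along the middle ray would then meet one of the outer rays, which is impossible.

In total there are at most $2(2\Lambda+2)+2$ exceptional outcomes. ∎

*Proof of Theorem 5.1(1).* Suppose that such a rule exists. Lemma 3.2 gives a stable counting rule $g$ in setting (E). Note that $\Lambda$ and $D$ do not depend on $B$.

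For each integer $z$ with $B/3\le Hz\le B/2$, let $n(z)$ have $z$ $H$-projects and the fewest $L$-projects for which $\mathrm{cost}(n(z))\ge B+64D$. For large $B$, each $n(z)$ satisfies the hypotheses of Lemma 4.4.

An exceptional outcome $s$ occurs at vectors of cost at least $B$, so $\mathrm{cost}(s)\ge B-w$. If $s\le n(z)$, then

$$0\le H(z-s_H)\le\mathrm{cost}(n(z))-\mathrm{cost}(s)\le65D.$$

By Lemma 5.3, at most $(4\Lambda+6)(65D/H+1)$ of the vectors $n(z)$ lie above an exceptional outcome. The number of vectors $n(z)$ grows with $B$, so for large $B$ one of them lies above none. By Lemma 5.3, $g$ satisfies IoL below this vector. This contradicts Lemma 4.4. ∎

Theorem 5.1 has four further consequences.

First, the impossibility holds for costs $L$ and $L+2$ with any odd $L\ge3$. So it holds for cost ratios arbitrarily close to 1.

Second, in all our games at most two proposers have a choice to make. Under (O1) there is also just one voter, so restricting to party-list preferences does not help.

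Third, utilities are integers. With costs 3 and 5, every exhaustive orderly rule thus has a game in which, at every strategy profile, someone can gain a fifth of the highest cost $M$. This is optimal up to the constant. Indeed, under BasicAV with everything submitted, the projects preceding the first rejection leave less than $M$ unspent. They are funded whenever submitted, so nobody can gain $M$ or more.

Fourth, [4] asks whether MES with binary utilities always admits an NE under party-list preferences. With one voter who approves everything, this rule funds the cheapest projects first. It is then exhaustive and satisfies (O1), so the answer is no. There is also a small example. Take budget 9, and let $P_1$ and $P_2$ own projects with costs $\{3,4\}$ and $\{3,5\}$. If $P_2$ submits the cheaper project, then the only best response of $P_1$ is $\{4\}$, and $P_2$ prefers $\{5\}$. Against $\{5\}$, $P_1$ submits both projects, and $P_2$ prefers $\{3\}$.

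The answer is also no when each proposer must submit exactly one project. For budget 10 and costs $\{1,6\}$ and $\{5,7\}$, the four profiles form the cycle of improvements $(1,5)\to(1,7)\to(6,7)\to(6,5)\to(1,5)$.

## 6 Related Work

The closest work is [4], from which we take the model. Its counterexamples concern particular rules, and their best responses cycle as in matching pennies. The game in Lemma 4.2 has a cycle of the same kind. Our contribution is to show that whole classes of rules cannot avoid games without equilibria, and to determine how much waste it takes to avoid them. Other work on PB lets proposers choose costs [5] or merge projects [6]. Strategic withdrawal of candidates goes back to Dutta, Jackson, and Le Breton [3].

Hiding items from a knapsack mechanism was studied by Chen, Gravin, and Lu [2], Feigenbaum and Johnson [7], and Cembrano, Klimm, and Knaack [1]. Their mechanisms know who owns each item, and this difference matters. When values equal costs, the greedy mechanism of [1] is strategyproof and wastes less than one project's worth of money. By Theorem 4.1, an orderly IoL rule that does not see the owners cannot achieve this, even if we ask only that some equilibrium exist. Pferschy and Scatamacchia [13] show that pure equilibria may fail to exist in a multi-round knapsack game with one fixed selection mechanism.

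Two of our tools come from other areas. The upper bounds use substitutability, due to Kelso and Crawford [11], together with a relaxed, cost-weighted form of the law of aggregate demand of Hatfield and Milgrom [9]. Kawase and Iwasaki [10] design choice functions with related properties for matching under budget constraints. The use of Ramsey's theorem to remove dependence on names is standard; see, for example, Naor and Stockmeyer [12].

## 7 Conclusion

We determined the pairs of coprime costs for which an exhaustive orderly rule can guarantee equilibria in project submission games. For orderly rules that are independent of losers, we showed that the least waste compatible with this guarantee is $\Theta(\sqrt k)$ projects' worth, in the worst case over pairs of costs.

We do not know whether the $\sqrt k$ lower bound holds without IoL, or whether orderliness can be dropped from either lower bound. It would also be useful to know how much voter welfare a stable rule can secure, since our rules give priority to cost over votes.

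## A Omitted Proofs

*Proof of Lemma 3.2.* Take $R$ projects of each cost, ranked from 1 to $R$ by $\succ$. Under (O1), let one voter approve everything. Under (O2), take $R$ voters, and let the two projects of rank $i$ be approved by voters $i,\dots,R$. In both cases, on every subset of the projects, $f$ funds an initial segment of the submitted projects of each cost.

We use the product Ramsey theorem [8]. It states that for all $a,b,r,m$ there is an $R$ with the following property. For every $r$-coloring of the pairs $(A,A')$ of subsets of $[1,R]$ with $|A|=a$ and $|A'|=b$, there are $m$-element sets $U,U'$ such that all these pairs with $A\subseteq U$ and $A'\subseteq U'$ have the same color.

Color a set of $a$ $H$-projects and $b$ $L$-projects by the numbers of projects of each cost that $f$ funds from it. Starting with a large enough $R$, apply the theorem successively for all $(a,b)\in[0,m]^2$. We obtain $m$ projects of each cost on whose subsets $f$ acts as a counting rule $g_m$ with domain $[0,m]^2$.

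For each vector $n$ there are finitely many possible values of $g_m(n)$. By a diagonal argument, some counting rule $g$ agrees, on each finite set of vectors, with infinitely many of the $g_m$. Every game for $g$ is therefore a PSG for $f$, so $g$ is stable. Likewise, a violation of the waste bound, exhaustiveness, or IoL by $g$ involves at most two vectors, and so would be a violation by $f$. ∎

For the positive results we use one criterion. A rule is *substitutable* if $f(U)\cap T\subseteq f(T)$ for all $T\subseteq U$. Let $\sigma(U)=\mathrm{cost}(f(U))$, and call $U$ *settled* if $\sigma(T)\le\sigma(U)$ for all $T\subseteq U$. A set that is funded in full is settled.

**Lemma A.1.** *Suppose that $f$ is substitutable, and that $U$ is settled whenever $\sigma(U\cup\{c\})<\sigma(U)$ for some project $c$. Then $f$ is stable.*

*Proof.* Start with everyone submitting everything. If this is not an NE, let one proposer who can gain switch to an inclusion-maximal best response. Let $U$ be the resulting set of submitted projects, and let $c$ be a withheld project.

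By maximality, adding $c$ strictly lowers this proposer's utility. By substitutability, it raises nobody else's. So $\sigma(U\cup\{c\})<\sigma(U)$, and $U$ is settled.

Every other proposer can deviate only by withholding projects. Such a deviation does not increase total spending and does not decrease anyone else's utility. Hence it is not profitable, and we have an NE. ∎

The rules below rank projects by decreasing cost, then by decreasing number of supporters, and then by $\succ$. They fund an initial segment of the projects of each cost, so they are orderly.

*Proof of Theorem 4.5.* (1) Let the costs be $L<H=M$, and let $J=\lceil\sqrt{BH}/L\rceil$. The rule funds $p=\min(n_H,\lfloor B/H\rfloor)$ $H$-projects and $\min(n_L,iJ)$ $L$-projects, where $i\ge0$ is the largest integer with

$$Hp+iJL\le B-iH.$$

Removing a rejected project changes nothing, so the rule satisfies IoL. Removing projects never lowers $i$, so it is substitutable.

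Suppose that adding a project to $U$ lowers the spending. Then it raises $p$ and lowers $i$. So all $H$-projects of $U$ are funded, and $H(p+1)+iJL>B-iH$, where $p$ and $i$ refer to $U$. If all $L$-projects of $U$ are funded too, then $U$ is settled. Otherwise,

$$\sigma(U)=Hp+iJL>B-(i+1)H.$$

A subset of $U$ with the same $i$ spends at most $\sigma(U)$, and a subset with a larger one spends at most $B-(i+1)H$. So $U$ is settled, and Lemma A.1 gives stability.

If an $H$-project is rejected, less than $H$ is unspent. If an $L$-project is rejected, the maximality of $i$ shows that less than $JL+(i+1)H$ is unspent. The bound follows from $JL<\sqrt{BH}+H$ and $i\le B/(JL)\le\sqrt k$.

(2) Let $\lambda=1+\log_2\rho$ and $\varepsilon=\sqrt{\lambda/k}$. If $\varepsilon>1$, the claimed bound exceeds $B$, and the rule that funds nothing suffices. Otherwise, define

$$m_0=0,\qquad m_{i+1}=m_i+\lceil\varepsilon\max(k,m_i)\rceil.$$

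Let $\Sigma_i(U)$ be the cost of the first $m_i$ projects of $U$, or of all of them if there are fewer. The rule funds these projects for the largest $i=i(U)$ such that $\Sigma_i(U)\le B-iM$. Adding a project increases each $\Sigma_i$ by between 0 and $M$. Hence $i(T)\ge i(U)$ for $T\subseteq U$, and the rule is substitutable.

If adding a project to $U$ lowers the spending, then it lowers $i=i(U)$. So $\sigma(U)=\Sigma_i(U)>B-(i+1)M$. A subset with the same $i$ spends at most $\sigma(U)$, and one with a larger $i$ spends at most $B-(i+1)M$. Thus $U$ is settled, and the rule is stable.

To bound the waste, suppose that some project of $U$ is rejected, and let $i=i(U)$. Then exactly $m_i$ projects are funded, so $m_i\le\rho k$. The sequence $m_0,m_1,\dots$ reaches $k$ within $\lceil1/\varepsilon\rceil$ steps, and then grows by a factor of at least $1+\varepsilon\ge2^\varepsilon$ per step. Therefore $i\le1+\lambda/\varepsilon$.

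A rejected project costs at most $M$ and no more than any funded one, so it costs at most $B/\max(k,m_i)$. This gives $\Sigma_{i+1}(U)\le\Sigma_i(U)+\varepsilon B+M$. Since $\Sigma_{i+1}(U)>B-(i+1)M$, the unspent amount is less than

$$(i+2)M+\varepsilon B\le(3+\lambda/\varepsilon+\varepsilon k)M=(2\sqrt{\lambda k}+3)M.\qquad∎$$

*Proof of Theorem 5.1(2).* Fund $p=\min(n_H,\lfloor B/H\rfloor)$ $H$-projects, and then as many $L$-projects as fit. This rule is exhaustive and substitutable.

Suppose that adding a project to $U$ lowers the spending. Then it raises $p$, so all $H$-projects of $U$ are funded. If all its $L$-projects are funded too, then $U$ is settled. Otherwise the unspent amount is $\delta=(B-Hp)\bmod L$, and the addition changes it to $(\delta-H)\bmod L=(\delta-1)\bmod L$. This can exceed $\delta$ only if $\delta=0$. Then $\sigma(U)=B$, so $U$ is settled, and Lemma A.1 applies. ∎
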